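\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\textup{Var}}
\newcommand{\ier}{\textup{IER}}
\newcommand{\ii}{\mathrm{i}}

\title{A Short Proof for Asymptotic Graph Two-Sample Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two small populations of large random graphs can be compared by estimating the Frobenius distance between their edge probabilities. Ghoshdastidar and von Luxburg (2018) proved that a normalised estimate of this distance is asymptotically dominated by a standard normal variable under the null hypothesis, and that the resulting test is consistent.

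We give a short proof of their theorem for any population size $m\geq2$, fixed or growing. Once we condition on the sums of paired adjacency matrices, only fair signs remain under the null hypothesis, and the denominator of the statistic is always at least the standard deviation of the numerator. As a result, the proof needs no Berry-Esseen bound, no higher moments of binomial variables and no consistency argument for the denominator.
\end{abstract}

\section{Introduction}

Studies that compare two groups of networks often have many vertices and very few graphs per group. A test for such data has to be calibrated by a limit in the number of vertices $n$, since the number of graphs $m$ may be as small as two. \citet{GvL} provide such a calibration for a statistic $T_{fro}$ introduced by \citet{GGCvL}. Their Theorem~1 shows that comparing $T_{fro}$ with a normal quantile controls the type-I error asymptotically, and that the power tends to one under a separation condition. We take this to be the main theorem of their paper, and our purpose is to prove it more simply.

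The difficulty is that $T_{fro}$ is a ratio of two dependent random sums. The arguments known to us handle such a ratio by comparing both parts with a deterministic scale. \citet{GvL} apply the Berry-Esseen theorem to the numerator, compute the variance of the squared denominator, and join the two estimates through a slack parameter. \citet{YW} use a different denominator, which also suits weighted graphs. They verify Lindeberg's condition by expanding fourth moments, and then prove that their denominator is consistent. \citet{CSDB} extend the numerator to $L_r$ norms and obtain tests of exact asymptotic level, again through consistent variance estimation.\footnote{Our description of this work rests on its abstract and on the account in \citet{Dan}.}

We compare the two parts directly with each other, by conditioning. Our contributions are the following.
\begin{enumerate}
\item We prove the theorem in full (Section~\ref{sec_small} and Appendix~\ref{sec_pf}). The only probabilistic tools are the inequalities of Markov and Chebyshev, and L\'evy's continuity theorem.
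\item We show that the error guarantees also hold when edge probabilities approach or equal one (Appendix~\ref{sec_cor}).
\item \citet{GvL} state a second theorem, for $m=1$. We prove its power claim in a few lines under a weaker condition, and show that its null claim is false without further assumptions (Section~\ref{sec_one}).
\end{enumerate}

The ingredients are classical. Conditioning on discordant pairs is the basis of the test of \citet{McN}, and \citet{Efron} studies a self-normalised statistic by fixing magnitudes and leaving the signs random. For networks, \citet{Auer} builds randomisation tests from edgewise swaps, and \citet{Dan} suggests flipping the signs of whole difference matrices. \citet{KR} analyse split-sample statistics by conditioning on one half of the data. Our comparison of characteristic functions is the textbook one \citep[Section~3.4]{Durrett}. What we add is the observation that conditioning turns the normal dominance of $T_{fro}$ into the inequality $|g-h|\leq g+h$, together with a limit theorem for fair signs.

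\textbf{Notation.} All limits are taken as $n\to\infty$. For positive $y$, we write $x=o_n(y)$ if $x/y\to0$, and $x=\omega_n(y)$ if $x/y\to+\infty$. The Frobenius and spectral norms are $\Vert\cdot\Vert_F$ and $\Vert\cdot\Vert_2$, and $\Vert\cdot\Vert$ is the Euclidean norm of a vector. We set $0/0=0$.

\section{Problem statement}
\label{sec_problem}

Let $P\in[0,1]^{n\times n}$ be symmetric with zero diagonal. An inhomogeneous Erd\H{o}s-R\'enyi graph $G\sim\ier(P)$ has vertices $1,\ldots,n$, and joins each pair $i<j$ independently with probability $P_{ij}$. Its adjacency matrix is $A_G$. We observe independent graphs $G_1,\ldots,G_m\sim\ier(P)$ and $H_1,\ldots,H_m\sim\ier(Q)$, and wish to test
\[
\mathcal{H}_0: P=Q \qquad\text{against}\qquad \mathcal{H}_1: P\neq Q.
\]
Each of $P$, $Q$ and $m$ may depend on $n$. We fix a level $\alpha\in(0,1)$ and let $t_\alpha=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ is the standard normal distribution function.

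\section{Testing with at least two graphs per population $(m>1)$}
\label{sec_small}

Let $e$ range over the pairs $i<j$, and collect the data in two arrays with entries $g_{ek}=(A_{G_k})_e$ and $h_{ek}=(A_{H_k})_e$. Put $a=\lfloor m/2\rfloor$ and $b=m-a$. For any array $x=(x_{ek})$, define
\[
B_e(x)=\Big(\sum_{k\leq a}x_{ek}\Big)\Big(\sum_{k>a}x_{ek}\Big).
\]
We apply this to three arrays, taking absolute values entrywise:
\[
U_e=B_e(g-h),\qquad V_e=B_e(|g-h|),\qquad W_e=B_e(g+h).
\]
Let $U,V,W$ be the corresponding sums over $e$. The statistic of \citet{GGCvL} is
\[
T_{fro}=\frac{U}{\sqrt{W}}\,,
\]
and the test \texttt{Asymp-Normal} of \citet{GvL} rejects $\mathcal{H}_0$ when $|T_{fro}|>t_\alpha$. The quantity $V$ does not occur in the test, but it drives our proof. Since $|g-h|\leq g+h$ entrywise, every sample satisfies
\begin{equation}
\label{eqn_order}
|U|\leq V\leq W.
\end{equation}

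\begin{thm}[{\bf Level and power of the test based on $T_{fro}$}; \citealp{GvL}]
\label{thm_main}
Let $m\geq2$. Suppose that the entries of $P$ and $Q$ are at most $1-\delta$ for a fixed $\delta>0$, and that $M:=\max\{\Vert P\Vert_F,\Vert Q\Vert_F\}=\omega_n(1)$.
\begin{enumerate}
\item[(i)] If $P=Q$, then $|T_{fro}|\leq|Z_n|$ for random variables $Z_n$ that converge in distribution to $N(0,1)$. Consequently,
\[
\Prob\big(|T_{fro}|>t_\alpha\big)\leq\alpha+o_n(1).
\]
\item[(ii)] If $\Vert P-Q\Vert_F^2=\omega_n(M/m)$, then
\[
\Prob\big(|T_{fro}|\leq t_\alpha\big)=o_n(1).
\]
\end{enumerate}
\end{thm}

The original proof establishes normal dominance in the form of the tail bound in~(i), for every $\alpha$. Our proof, in Appendix~\ref{sec_pf}, exhibits a dominating variable, namely $Z_n=U/\sqrt{V}$. Given $g+h$, each $U_e$ is a product of two independent simple random walks, and $V$ is exactly the conditional variance of $U$. No pair contributes more than $ab$ to this variance, so $Z_n$ is close to normal as soon as $V/(ab)$ is large.

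\begin{rem}[{\bf Steps that are no longer needed}]
The proof of \citet{GvL} has four technical steps that ours avoids.
\begin{itemize}
\item It bounds third absolute moments of the $U_e$ through fourth moments of differences of binomials, which depend on $P$ and $m$. After conditioning, we need only the second and fourth moments of a sum of fair signs.
\item It invokes the Berry-Esseen theorem. We obtain the normal limit from two Taylor bounds.
\item It computes $\Var(W)$ and uses the result under both hypotheses. We use only $W\geq V$ in~(i), and only $\E[W]$ in~(ii).
\item It replaces the denominator by a deterministic one, which shifts the threshold by an amount that has to be tuned. We never replace the denominator by a constant, so neither this step nor Slutsky's lemma is required.
\end{itemize}
We retain their calculation of the mean and variance of $U$ under the alternative.
\end{rem}

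\begin{rem}[{\bf Exact asymptotic level}]
Under the assumptions of Theorem~\ref{thm_main}, the test that rejects when $|Z_n|>t_\alpha$ has asymptotic level exactly $\alpha$, and it rejects whenever \texttt{Asymp-Normal} does. We do not claim this test as new, since $V$ is a natural unbiased estimate of the null variance of $U$ \citep[compare][]{CSDB}. For $m=2$, $Z_n$ is the statistic of \citet{YW}, whose limit theorem for unweighted graphs assumes the stronger condition $\Vert P\Vert_F^2=\omega_n(n)$.
\end{rem}

\section{Testing with one graph per population $(m=1)$}
\label{sec_one}

Theorem~2 of \citet{GvL} concerns a single pair of graphs $G,H$, with edge probabilities bounded away from one. It is stated for the symmetric matrix $C$ with zero diagonal and off-diagonal entries
\[
C_{ij}=\frac{(A_G)_{ij}-(A_H)_{ij}}{\sqrt{(n-1)\big(P_{ij}(1-P_{ij})+Q_{ij}(1-Q_{ij})\big)}}\,.
\]
The test rejects when $n^{2/3}(\Vert C\Vert_2-2)$ exceeds a Tracy-Widom quantile. The theorem claims Tracy-Widom limits for the extreme eigenvalues, and hence control of the level, under $\mathcal{H}_0$. It also claims consistency when $\Vert\E[C]\Vert_2\geq4+\omega_n(n^{-2/3})$. Both claims are derived there from edge universality for Wigner matrices.

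\begin{prop}[{\bf Power and level of the test based on $\Vert C\Vert_2$}]
\label{prop_one}
Fix $\tau\in\mathbb{R}$. Then $\Prob\big(n^{2/3}(\Vert C\Vert_2-2)>\tau\big)\to1$ in each of the following cases.
\begin{enumerate}
\item[(i)] $\Vert\E[C]\Vert_2-2=\omega_n(n^{-1/2})$.
\item[(ii)] $P=Q$ is a block model with two communities of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, with edge probability $1/2$ within communities and $1/(18n)$ between them.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{sec_pf_one}. Case~(i) contains the consistency claim and uses no random matrix theory. Case~(ii) is a counterexample to the claim under $\mathcal{H}_0$, which therefore needs a restriction on small edge probabilities. Under a suitable restriction that claim is an instance of edge universality, which we do not reprove.

\section{Concluding remarks}

The test \texttt{Asymp-Normal} is asymptotically valid because its squared denominator $W$ bounds the conditional variance $V$ on every sample. The gap between the two comes from edges present in both $G_k$ and $H_k$, which are counted in $W$ but cancel in $U$. This also explains why the test is conservative for dense graphs, as \citet{GvL} observe in their simulations. The proof uses no graph structure, so it applies to any two samples of $m$ binary vectors with independent coordinates, including directed and bipartite graphs.

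\begin{thebibliography}{10}

\bibitem[Auerbach(2022)]{Auer}
E.~Auerbach.
Testing for differences in stochastic network structure.
\emph{Econometrica}, 90(3), 2022. arXiv:1903.11117.

\bibitem[Chatterjee et~al.(2023)]{CSDB}
S.~Chatterjee, D.~Saha, S.~Dan, and B.~B. Bhattacharya.
Two-sample tests for inhomogeneous random graphs in $L_r$ norm: Optimality and asymptotics.
In \emph{AISTATS}, PMLR 206:6903--6911, 2023.

\bibitem[Dan(2026)]{Dan}
S.~Dan.
Two-sample testing for inhomogeneous random graphs in non-integral $L_r$ norms.
arXiv:2609.33968, 2026.

\bibitem[Durrett(2019)]{Durrett}
R.~Durrett.
\emph{Probability: Theory and Examples}.
Cambridge University Press, 5th edition, 2019.

\bibitem[Efron(1969)]{Efron}
B.~Efron.
Student's $t$-test under symmetry conditions.
\emph{Journal of the American Statistical Association}, 64:1278--1302, 1969.

\bibitem[Ghoshdastidar et~al.(2020)]{GGCvL}
D.~Ghoshdastidar, M.~Gutzeit, A.~Carpentier, and U.~von Luxburg.
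Two-sample hypothesis testing for inhomogeneous random graphs.
\emph{The Annals of Statistics}, 48(4):2208--2229, 2020. First circulated in 2017 as arXiv:1707.00833.

\bibitem[Ghoshdastidar and von Luxburg(2018)]{GvL}
D.~Ghoshdastidar and U.~von Luxburg.
Practical methods for graph two-sample testing.
In \emph{Advances in Neural Information Processing Systems}, pages 3019--3028, 2018. arXiv:1811.12752.

\bibitem[Kim and Ramdas(2024)]{KR}
I.~Kim and A.~Ramdas.
Dimension-agnostic inference using cross U-statistics.
\emph{Bernoulli}, 30(1), 2024. arXiv:2011.05068.

\bibitem[McNemar(1947)]{McN}
Q.~McNemar.
Note on the sampling error of the difference between correlated proportions or percentages.
\emph{Psychometrika}, 12:153--157, 1947.

\bibitem[Yuan and Wen(2021)]{YW}
M.~Yuan and Q.~Wen.
A practical two-sample test for weighted random graphs.
arXiv:2101.12492, 2021.

\end{thebibliography}

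\appendix

\section{Proofs}

We use L\'evy's continuity theorem in the following form: if $\E[\exp(\ii tX_n)]\to\E[\exp(\ii tX)]$ for every real $t$, then $X_n\to X$ in distribution \citep[Section~3.3]{Durrett}.

\subsection{Proof of Theorem~\ref{thm_main}}
\label{sec_pf}

\textbf{Part (i).}
Let $Z_n=U/\sqrt V$. By~\eqref{eqn_order} we have $|T_{fro}|\leq|Z_n|$, so it suffices to show that $Z_n\to N(0,1)$.

Condition on the array $g+h$, and write $\E_*$ for the conditional expectation. This fixes $|g-h|$, and hence every $V_e$. Since $P=Q$, the nonzero entries of $g-h$ are now independent fair signs. A sum of $N$ such signs has second moment $N$ and fourth moment $3N^2-2N\leq3N^2$. Each $U_e$ is a product of two independent sums of this kind, and the product of their lengths is $V_e$. So the $U_e$ are conditionally independent and symmetric, with
\[
\E_*[U_e^2]=V_e \qquad\text{and}\qquad \E_*[U_e^4]\leq9V_e^2.
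\]
Both $\cos x$ and $\exp(-x^2/2)$ are at least $1-x^2/2$, and they exceed it by at most $x^4/24$ and $x^4/8$, respectively. Hence, for real $\xi$, the numbers $\E_*[\exp(\ii\xi U_e)]=\E_*[\cos(\xi U_e)]$ and $\exp(-\xi^2V_e/2)$ both exceed $1-\xi^2V_e/2$ by an amount in $[0,\xi^4V_e^2]$. They also lie in $[-1,1]$. Multiplying over $e$ and exchanging one factor at a time gives
\begin{equation}
\label{eqn_cf}
\Big|\E_*[\exp(\ii\xi U)]-\exp(-\xi^2V/2)\Big|\leq\xi^4\sum_eV_e^2\leq\xi^4\,ab\,V,
\end{equation}
where we used $V_e\leq ab$.

Unconditionally, $V/(ab)$ is a sum of independent $[0,1]$-valued variables, so its variance is at most its mean
\[
\lambda=\sum_e\big(2P_e(1-P_e)\big)^2\geq2\delta^2\Vert P\Vert_F^2\to\infty.
\]
By Chebyshev's inequality, the event $V/(ab)\geq\lambda/2$ fails with probability at most $4/\lambda$. On this event, \eqref{eqn_cf} with $\xi=t/\sqrt V$ has right side at most $2t^4/\lambda$. Therefore
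\[
\Big|\E[\exp(\ii tZ_n)]-\exp(-t^2/2)\Big|\leq\frac{2t^4}{\lambda}+2\cdot\frac4\lambda\to0
\]
for every real $t$, and $Z_n\to N(0,1)$ by L\'evy's theorem.

\medskip
\noindent\textbf{Part (ii).}
Let $d_e=P_e-Q_e$ and $r_e=P_e+Q_e$. The two halves of the sample are independent, so
\[
\mu:=\E[U]=ab\Vert d\Vert^2 \qquad\text{and}\qquad s^2:=\E[W]=ab\Vert r\Vert^2.
\]
Since $a,b\geq m/3$ and $\Vert r\Vert\leq\sqrt2M$, we have $\mu/s\geq m\Vert P-Q\Vert_F^2/(9M)\to\infty$. Each $g_{ek}-h_{ek}$ has mean $d_e$ and variance at most $r_e$. Thus
\[
\Var(U)\leq\sum_e\Big[(ar_e+a^2d_e^2)(br_e+b^2d_e^2)-a^2b^2d_e^4\Big]
=s^2+ab\sum_emr_ed_e^2\leq s^2+3s\mu,
\]
because $mr_e\leq3\sqrt{ab}\,\Vert r\Vert=3s$. If $|T_{fro}|\leq t_\alpha$, then $U^2\leq t_\alpha^2W$, and so $\mu^2\leq2(U-\mu)^2+2t_\alpha^2W$. Markov's inequality now yields
\[
\Prob\big(|T_{fro}|\leq t_\alpha\big)\leq\frac{2\Var(U)+2t_\alpha^2s^2}{\mu^2}
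\leq2(1+t_\alpha^2)\frac{s^2}{\mu^2}+6\,\frac s\mu\to0.
\]
This proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop_one}}
\label{sec_pf_one}

\textbf{Case (i).}
Choose a unit eigenvector $v$ of $\E[C]$ with $|v^T\E[C]v|=\Vert\E[C]\Vert_2$. The entries $C_{ij}$ with $i<j$ are independent and have variance at most $1/(n-1)$, so
\[
\Var(v^TCv)\leq\frac{4}{n-1}\sum_{i<j}v_i^2v_j^2\leq\frac2{n-1}.
\]
If $\Vert C\Vert_2\leq2+\tau n^{-2/3}$, then $v^TCv$ differs from its mean by at least $\Vert\E[C]\Vert_2-2-\tau n^{-2/3}=\omega_n(n^{-1/2})$. By Chebyshev's inequality, this has probability $o_n(1)$.

\medskip
\noindent\textbf{Case (ii).}
Let $p=1/(18n)$. For each of the $\lfloor n^2/4\rfloor$ pairs between the communities, independently, $C_{ij}$ is nonzero with probability $2p(1-p)\geq p$. Hence at least one such entry is nonzero with probability at least $1-\exp(-p\lfloor n^2/4\rfloor)\to1$. In that case,
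\[
\Vert C\Vert_2\geq|C_{ij}|=\big(2(n-1)p(1-p)\big)^{-1/2}\geq3,
\]
and so $n^{2/3}(\Vert C\Vert_2-2)>\tau$ for large $n$. \qed

\subsection{Theorem~\ref{thm_main} for arbitrary edge probabilities}
\label{sec_cor}

The following extension is not needed for Theorem~\ref{thm_main}. It comes from a different choice of $\xi$ in~\eqref{eqn_cf}.

\begin{cor}
Let $m\geq2$, and allow the entries of $P$ and $Q$ to take any values in $[0,1]$. If $P=Q$ and $\Vert P\Vert_F=\omega_n(1)$, then $\Prob(|T_{fro}|>t_\alpha)\leq\alpha+o_n(1)$. If $\Vert P-Q\Vert_F^2=\omega_n(M/m)$, then $\Prob(|T_{fro}|\leq t_\alpha)=o_n(1)$, even when $M$ stays bounded.
\end{cor}

\begin{proof}
The proof of Theorem~\ref{thm_main}(ii) uses only the separation condition, which gives the second claim.

For the first claim, let $\theta_n=V/W\in[0,1]$. The bound~\eqref{eqn_cf} does not involve $\delta$, and $W$ is fixed by the conditioning. When $W>0$, we may thus take $\xi=t/\sqrt W$ to get
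\[
\Big|\E_*[\exp(\ii tT_{fro})]-\exp(-t^2\theta_n/2)\Big|\leq\frac{t^4ab}{W}.
\]
The variable $W/(4ab)$ is a sum of independent $[0,1]$-valued terms and has mean $\Vert P\Vert_F^2/2\to\infty$. By Chebyshev's inequality, it tends to infinity in probability. Hence $\E[\exp(\ii tT_{fro})]-\E[\exp(-t^2\theta_n/2)]\to0$ for every $t$.

Any subsequence has a further subsequence along which $\theta_n$ converges in distribution to some random $\theta\in[0,1]$. Along it, L\'evy's theorem gives $T_{fro}\to\sqrt\theta Z$, where $Z\sim N(0,1)$ is independent of $\theta$. As $\{x:|x|\geq t_\alpha\}$ is closed,
\[
\limsup\Prob\big(|T_{fro}|\geq t_\alpha\big)\leq\Prob\big(\sqrt\theta\,|Z|\geq t_\alpha\big)\leq\alpha
\]
along this further subsequence. The first subsequence was arbitrary, so the bound holds for the whole sequence.
\end{proof}

\end{document}
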